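# Dependence of the Proximal Point Limit on the Parameters in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Consider a maximal monotone operator $T$ with a zero in a real Hilbert space, and the weak limit $v$ of the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$, where $|\alpha_n|\le k<1$. We ask how far $v$ can move, relative to the distance from $x_0$ to $T^{-1}0$, when every $\alpha_n$ is changed by at most $\varepsilon$ and every $r_n$ by at most $\varepsilon r_n$. For nondecreasing log-concave steps $\{r_n\}$, we first show that the worst case over all spaces and operators has exact order $\sqrt\varepsilon$. Next, for the same steps, we find the exact order for subdifferentials of convex functions. It is $\varepsilon\sqrt{\log(1/\varepsilon)}$ if $r_n=(n+1)^p$, $p\ge0$. Without log-concavity, the worst case for monotone operators need not tend to zero with $\varepsilon$.

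*Key Words:* maximal monotone operator; proximal point algorithm; Mann's iteration; relaxation parameter; modulus of continuity; convex minimization.

## 1. INTRODUCTION

Suppose that $T$ is a maximal monotone operator in a real Hilbert space $H$ and that $Z=T^{-1}0$ is nonempty. Write $J_r=(I+rT)^{-1}$ and let $P$ be the metric projection onto $Z$. The approximation of points of $Z$ by the proximal point algorithm $x_{n+1}=J_{r_n}x_n$ has a long history; see Rockafellar [17], Brézis and Lions [3], Güler [9] and the survey [16]. Kamimura and Takahashi [10] studied the two variants

$$x_{n+1}=\alpha_nx+(1-\alpha_n)J_{r_n}x_n,\qquad n=0,1,2,\dots \tag{1.1}$$

and

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\qquad n=0,1,2,\dots, \tag{1.2}$$

with $x_0=x$. For $r_n\to\infty$ and suitable $\{\alpha_n\}$, they proved that (1.1) converges strongly to $Px$ and that (1.2) converges weakly to $v=\lim_nPx_n$. The first limit does not depend on the parameters, but the second one does. This suggests a question which we have not found in the literature. *How far can $v$ move if all the parameters in (1.2) are changed by a small amount $\varepsilon$?*

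The usual perturbation argument [10, 17] bounds the displacement by a multiple of $\varepsilon\sum_n\|x_{n+1}-x_n\|$, and this series may diverge. For unrelaxed convex minimization in finite dimension it converges, with a bound depending on the dimension; see Daniilidis et al. [6]. The inequalities of Crandall and Liggett [4] and Kobayashi [11] compare sequences with different steps, but their bounds grow like $(\sum_{j<n}r_j^2)^{1/2}$. Passty [15] and Güler [9] transferred convergence properties between proximal sequences and semigroups by comparing their tails, which does not give a bound in terms of $\varepsilon$.

In this paper, we answer the question up to constant factors when $|\alpha_n|\le k<1$ and $\{r_n\}$ is nondecreasing and log-concave. In units of $d(x,Z)$, the largest displacement is of order $\sqrt\varepsilon$ for maximal monotone operators and of order

$$\varepsilon\left(\log\frac{r_0+r_1+\dots+r_{\lceil1/\varepsilon\rceil}}{r_0}\right)^{1/2} \tag{1.3}$$

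for subdifferentials. For example, (1.3) is of order $\varepsilon\sqrt{\log(1/\varepsilon)}$ if $r_n=(n+1)^p$ with $p\ge0$, and of order $\varepsilon^{1-p/2}$ if $r_n=\exp(n^p)$ with $0<p\le1$. We also show that the first estimate fails for some nondecreasing $r_n\to\infty$. Further, we apply the results to strong convergence, to the iteration of Mann [12] and to the gradient method. We do not determine the best constants.

## 2. PRELIMINARIES

Fix $k\in(0,1)$. The letters $c$ and $C$ denote positive constants which depend only on $k$ and may change from line to line. Dots denote derivatives, and primes refer to a second sequence.

We use the following standard facts; see [1]. The Yosida approximation $A_r=(I-J_r)/r$ satisfies $A_rx\in TJ_rx$, and $\|A_rx\|$ is nonincreasing in $r$. The mapping $\alpha I+(1-\alpha)J_r$ is nonexpansive for $|\alpha|\le1$, and $J_rx\to Px$ as $r\to\infty$. Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator.

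All parameters below satisfy $|\alpha_n|\le k$ and $\inf_nr_n>0$. Under these conditions (1.2) converges weakly to some $v\in Z$; see Eckstein and Bertsekas [7, Theorem 3]. Put $d=d(x_0,Z)$, $y_n=J_{r_n}x_n$, $a_n=A_{r_n}x_n$ and $h_n=(1-\alpha_n)r_n$. Then

$$x_n=y_n+r_na_n,\qquad x_{n+1}=x_n-h_na_n=y_n+\alpha_nr_na_n. \tag{2.1}$$

For $z\in Z$, it follows that

$$\|x_n-z\|^2-\|x_{n+1}-z\|^2=2h_n\langle a_n,y_n-z\rangle+(1-\alpha_n^2)r_n^2\|a_n\|^2.$$

Both terms on the right are nonnegative, and hence

$$2\sum_{n=0}^\infty h_n\langle a_n,y_n-Px_0\rangle+(1-k^2)\sum_{n=0}^\infty r_n^2\|a_n\|^2\le d^2. \tag{2.2}$$

Also $\|v-z\|\le\|x_n-z\|$ for all $n$, and $l=\lim_nd(x_n,Z)$ exists. In particular $\|x_n-v\|\le2d(x_n,Z)$, so the convergence is strong if and only if $l=0$.

Nonexpansiveness of $I-h_nA_{r_n}$ gives $\|A_{r_n}x_{n+1}\|\le\|a_n\|$. Therefore

$$\|a_{n+1}\|\le\|a_n\|\qquad\text{if } r_{n+1}\ge r_n. \tag{2.3}$$

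Let $0<\varepsilon\le1/2$. We call parameters $(\alpha_n',r_n')$ *$\varepsilon$-close* to $(\alpha_n,r_n)$ if $|\alpha_n'-\alpha_n|\le\varepsilon$ and $|r_n'-r_n|\le\varepsilon r_n$ for all $n$. For two sequences generated by (1.2) with the same $T$, we put

$$\Delta=\max\{\|v-v'\|,\ |l-l'|\}.$$

Unless stated otherwise, both sequences start at the same point $x$. Then $\Delta\le2d$.

We call $\{r_n\}$ *regular* if it is nondecreasing and log-concave, that is, if the ratios $r_{n+1}/r_n$ are at least $1$ and nonincreasing. For such a sequence, put

$$b=\frac{r_1}{r_0},\qquad R_n=\sum_{j=0}^nr_j,\qquad q_n=\frac{r_n}{R_n},\qquad Q_n=\sum_{j=0}^nq_j,\qquad\omega(\varepsilon)=\varepsilon\sqrt{Q_{\lceil1/\varepsilon\rceil}}.$$

Every tail of $\{r_n\}$ is regular, with no larger value of $b$. From $1/q_n=\sum_{j=0}^nr_{n-j}/r_n$ and $1/q_{n+1}=1+R_n/r_{n+1}$, we obtain

$$\frac1{q_n}\le\frac1{q_{n+1}}\le\frac1{q_n}+1. \tag{2.4}$$

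Thus $q_n\ge1/(n+1)$, and $\omega(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$, uniformly in $\{r_n\}$. Since $R_{j-1}/R_j=1-q_j\ge1/(1+b)$ for $j\ge1$, we have

$$Q_n-1\le\log(R_n/r_0)\le(1+b)Q_n.$$

So $\omega(\varepsilon)$ has the same order as (1.3).

## 3. HÖLDER CONTINUITY THEOREM

We first treat two cases in which iterates with the same index can be compared. No regularity is needed here.

**LEMMA 1.** (i) *If $|\alpha_n-\alpha_n'|\le\varepsilon$ and $h_n=h_n'$ for all $n$, then $\Delta\le\sup_n\|x_n-x_n'\|\le C\varepsilon d$.*

(ii) *If the parameters are $\varepsilon$-close and $T=\partial f$ for a proper lower semicontinuous convex function $f$, then $\Delta\le\sup_n\|x_n-x_n'\|\le C\sqrt\varepsilon\,d$.*

*Proof.* Put $u_n=h_na_n$ and $\theta_n=(1+\alpha_n)/(1-\alpha_n)$. By (2.1), $x_n+x_{n+1}=2y_n+\theta_nu_n$. Hence

$$\|x_{n+1}-x_{n+1}'\|^2-\|x_n-x_n'\|^2=-2\langle u_n-u_n',y_n-y_n'\rangle-\langle u_n-u_n',\theta_nu_n-\theta_n'u_n'\rangle.$$

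The second term on the right equals

$$-\theta_n'\|u_n-u_n'\|^2-(\theta_n-\theta_n')\langle u_n-u_n',u_n\rangle\le\frac{(\theta_n-\theta_n')^2}{4\theta_n'}\|u_n\|^2\le C\varepsilon^2r_n^2\|a_n\|^2.$$

In case (i), the first term is nonpositive by monotonicity. In case (ii), normalize $\min f=0$. By the subgradient inequality, the first term is at most

$$2(h_n'-h_n)(f(y_n)-f(y_n'))\le C\varepsilon\,(h_nf(y_n)+h_n'f(y_n')).$$

Moreover $f(y_n)\le\langle a_n,y_n-Px\rangle$, and similarly for $y_n'$. In both cases, summation and (2.2) give the bound for the iterates. The bound for $\Delta$ follows on letting $n\to\infty$. ∎

In general we compare the sequences at equal times. Put $t_n=\sum_{j<n}h_j$. For $t\in I_n=[t_n,t_{n+1})$, define

$$a(t)=a_n,\qquad\rho(t)=r_n-(t-t_n),\qquad X(t)=y_n+\rho(t)a_n.$$

Then $X$ is continuous, $X(t_n)=x_n$ and $\dot X=-a$ almost everywhere. Energy estimates for such interpolants were used by Rulla [18] and by Nochetto, Savaré and Verdi [14], and the identity in (3.2) below goes back to Crandall and Pazy [5]. The point of the next proof is that the integral of $\rho'-\rho$ is small, although $\rho'-\rho$ itself need not be.

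**LEMMA 2.** *Let $\{r_n\}$ be regular, $r_n'=r_n$ and $|\alpha_n-\alpha_n'|\le\varepsilon\le(1-k)^2$ for all $n$. Then, for arbitrary starting points,*

$$\Delta^2\le\|x_0-x_0'\|^2+5b\varepsilon\sum_{n=0}^\infty r_n^2(\|a_n\|^2+\|a_n'\|^2).$$

*Proof.* The assumptions are symmetric in the two sequences. We first show that

$$t_n\le t_m'\quad\text{implies}\quad r_n\le(2-k)r_m. \tag{3.1}$$

This is clear if $n\le m$. If $n>m$, then $m\ge1$ and

$$(1-k)(R_{n-1}-R_{m-1})\le t_n-t_m\le t_m'-t_m\le\varepsilon R_{m-1}.$$

Since $r_j/R_{j-1}=q_j/(1-q_j)$ is nonincreasing, we get $r_n/r_m\le R_{n-1}/R_{m-1}\le2-k$.

By monotonicity of $T$, we have almost everywhere

$$\begin{aligned}\frac d{dt}\|X-X'\|^2&\le-2\langle a-a',\rho a-\rho'a'\rangle\\&=(\rho'-\rho)(\|a\|^2-\|a'\|^2)-(\rho+\rho')\|a-a'\|^2.\end{aligned} \tag{3.2}$$

Consider an interval $I_n\cap I_m'$ of length $w>0$, where by symmetry $t_n\le t_m'$. On it $a-a'$ is constant, the mean of $\rho'$ is $r_m-w/2$, and the mean of $\rho$ is at least $\alpha_nr_n+w/2$. By (3.1), the mean of $\rho+\rho'$ is at least $r_m-kr_n\ge0$. Putting $G(t)=\int_0^t(\rho'-\rho)$, we obtain

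$$\|x_N-X'(t_N)\|^2\le\|x_0-x_0'\|^2+\int_0^{t_N}(\|a\|^2-\|a'\|^2)\,dG \tag{3.3}$$

for every $N$.

Next we estimate $G$. Let $S_n=\sum_{j\le n}r_j^2$. By (2.4),

$$S_n\ge q_n\sum_{j\le n}r_jR_j\ge\tfrac12q_nR_n^2=\tfrac12r_nR_n.$$

For $0\le\theta\le1$, put $t=t_n+\theta h_n$ and $t'=t_n'+\theta h_n'$. The function $h\mapsto rh-h^2/2$ is $r$-Lipschitz on $[0,2r]$, so that

$$\left|\int_0^t\rho-\int_0^{t'}\rho'\right|\le\varepsilon S_n.$$

Also $|t-t'|\le\varepsilon R_n$. If $I_m'$ meets the interval between $t$ and $t'$, then $m\le n+1$ or $t_m'\le t_{n+1}$. By the symmetric form of (3.1), we have $|\rho'|\le r_m\le2r_{n+1}\le2br_n$ there. Consequently

$$|G(t)|\le\varepsilon S_n+2b\varepsilon r_nR_n\le5b\varepsilon S_n,\qquad t\in[t_n,t_{n+1}].$$

For such $t$, summation by parts and (2.3) give

$$\begin{aligned}\left|\int_0^t\|a\|^2\,dG\right|&=\left|\sum_{j<n}G(t_{j+1})(\|a_j\|^2-\|a_{j+1}\|^2)+G(t)\|a_n\|^2\right|\\&\le5b\varepsilon\left(\sum_{j<n}S_j(\|a_j\|^2-\|a_{j+1}\|^2)+S_n\|a_n\|^2\right)\\&=5b\varepsilon\sum_{j\le n}r_j^2\|a_j\|^2.\end{aligned}$$

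The corresponding estimate holds for $a'$. We insert both into (3.3).

Finally, $X'(t_N)$ lies on a segment $[x_m',x_{m+1}']$, where $m\to\infty$ as $N\to\infty$. The length of this segment tends to zero by (2.2). Hence $X'(t_N)\rightharpoonup v'$ and $d(X'(t_N),Z)\to l'$, and the assertion follows. ∎

**THEOREM 3.** *Let $T$ be maximal monotone with $Z\ne\emptyset$, let $\{r_n\}$ be regular, and let $(\alpha_n',r_n')$ be $\varepsilon$-close to $(\alpha_n,r_n)$. Then*

$$\max\{\|v-v'\|,|l-l'|\}\le C\sqrt{b\varepsilon}\;d(x,Z).$$

*Proof.* Since $\Delta\le2d$, we may assume that $\varepsilon$ is small in terms of $k$. Define $\alpha_n''$ by $(1-\alpha_n'')r_n=h_n'$. Then $|\alpha_n''-\alpha_n'|\le2\varepsilon$ and $|\alpha_n''|\le(1+k)/2$. We use Lemmas 1 and 2 with $(1+k)/2$ in place of $k$.

By Lemma 1(i), replacing $(\alpha_n',r_n')$ by $(\alpha_n'',r_n)$ changes $v'$ and $l'$ by at most $C\varepsilon d$. Since $|\alpha_n-\alpha_n''|\le3\varepsilon$, Lemma 2 and (2.2) complete the proof. ∎

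**COROLLARY 4.** *Let $T$ be maximal monotone with $Z\ne\emptyset$, and let $\{r_n\}$ be regular.*

(i) *For each $x$, the sequences $\{\alpha_n\}\subset[-k,k]$ for which (1.2) converges strongly form a closed set in the supremum norm.*

(ii) *Suppose that, for one $\{\alpha_n\}\subset[-k,k]$, (1.2) converges strongly from every starting point and every starting index. Then this holds for every $\{\alpha_n\}\subset[-k,k]$.*

*Proof.* Assertion (i) follows from the continuity of $l$. For (ii), choose $\varepsilon$ with $C\sqrt{b\varepsilon}\le1/2$ in Theorem 3. Suppose that $\{\alpha_n\}$ has the property and $\sup_n|\alpha_n-\alpha_n'|\le\varepsilon$. Given $\{x_n'\}$, start the unprimed iteration at index $m$ from $x_m'$. Then $l=0$, so that $l'\le d(x_m',Z)/2$. Letting $m\to\infty$ gives $l'=0$. Any two sequences in $[-k,k]$ are joined by finitely many such changes. ∎

## 4. SHARPNESS THEOREMS

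Our lower bounds hold already for the two simplest perturbations. For $\alpha\in[0,k]$, these are

$$\alpha_n=\alpha_n'=\alpha,\qquad r_n'=(1+\varepsilon)r_n \tag{4.1}$$

and

$$\alpha_n=\alpha,\qquad\alpha_n'=\alpha-\varepsilon,\qquad r_n'=r_n. \tag{4.2}$$

It suffices to treat (4.1). Indeed, (4.2) has the same $h_n'$ as (4.1) with $\tilde\varepsilon=\varepsilon/(1-\alpha)$ in place of $\varepsilon$. By Lemma 1(i), the two primed limits differ by at most $C\varepsilon d$. This is negligible compared with $\sqrt\varepsilon\,d$ and with $\omega(\varepsilon)d$. Moreover $\omega(\tilde\varepsilon)\ge c\,\omega(\varepsilon)$, because $Q_n/(n+1)$ is nonincreasing.

In the examples we prescribe trajectories and then extend the operator, following the method of Genel and Lindenstrauss [8].

**THEOREM 5.** *Let $\{r_n\}$ be regular with $q_n\to0$, let $\alpha\in[0,k]$, and let $\varepsilon>0$ be sufficiently small in terms of $k$. For each of (4.1) and (4.2), there are a maximal monotone operator in $\mathbb R^3$ with $Z\neq\emptyset$ and a point $x\notin Z$ such that*

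$$\|v-v'\|\ge c\sqrt\varepsilon\;d(x,Z).$$

*Proof.* Consider (4.1). Let $K\ge1$ be a constant to be fixed in terms of $k$; until it is fixed, $c$ and $C$ do not depend on it. Let $N$ be the first index with $q_N\le K\varepsilon$, and put $q=q_N$. By (2.4), $K\varepsilon/2\le q\le K\varepsilon$. Rescaling the steps and the operator, we may assume that $R_N=1$, so that $r_N=q$. Put

$$W=\{n:1/4\le R_n\le1/2\},\qquad\zeta=1+i/\sqrt q.$$

For small $\varepsilon$, we have $1/5\le\sum_{n\in W}r_n\le1/2$.

We first run both iterations from $1$ for the operator $z\mapsto\zeta z$ in $\mathbb C=\mathbb R^2$. By (2.1), the resolvent points are $y_n=e^{-\Phi_n(1)}$ and $y_n'=e^{-\Phi_n(1+\varepsilon)}$, where

$$\Phi_n(\chi)=\sum_{j=0}^n\int_{\alpha r_{j-1}}^{r_j}\frac{\chi\zeta}{1+\chi s\zeta}\,ds,\qquad r_{-1}=0.$$

The $j$th interval has length between $(1-k)r_j$ and $r_j$. The integrand has positive real part, so $|y_n|$ and $|y_n'|$ decrease. For $0\le s\le q$, the number

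$$\frac\zeta{1+s\zeta}=\frac{\zeta+s|\zeta|^2}{|1+s\zeta|^2}$$

has real part in $[1/2,3]$ and imaginary part in $[1/(2\sqrt q),1/\sqrt q]$. Thus $|y_n|\ge e^{-3}$ for $n\le N$.

Let $m<n\le N$ and $\tau=R_n-R_m$. The real parts give

$$|y_m|-|y_n|\ge c\tau. \tag{4.3}$$

If $\tau\le\sqrt q$, the imaginary parts give $|y_m-y_n|\ge c\tau/\sqrt q$. If $m$ or $n$ belongs to $W$, then $\tau\ge r_n=q_nR_n\ge q/4$. In that case the two estimates yield $|y_m-y_n|\ge c_1\sqrt q$, with $c_1>0$ depending only on $k$.

For $s\le q$ and $1\le\chi\le1+\varepsilon$, the derivative of the integrand with respect to $\chi$ is $\zeta(1+\chi s\zeta)^{-2}=\zeta(1+O(\sqrt q))$. Since $\varepsilon|\zeta|$ is comparable to $\sqrt q/K$, we obtain

$$cR_n\sqrt q/K\le|y_n-y_n'|\le C\sqrt q/K,\qquad n\le N.$$

Fix $K$ so that $C/K\le c_1/3$. It follows that, for some $\delta\ge c\sqrt\varepsilon$, every $y_n'$ with $n\in W$ has distance at least $\delta$ from $0$, from every $y_m$, and from every $y_m'$ with $m\ne n$. For $m>N$, this uses the decrease of the moduli and the bound $|y_n|-|y_N|\ge c/2$ from (4.3).

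Now put $\beta_n=\delta$ for $n\in W$ and $\beta_n=0$ otherwise, and let

$$\sigma_n=r_n'\beta_n+\sum_{j<n}h_j'\beta_j\in[0,\delta].$$

In $H=\mathbb C\times\mathbb R$, consider the pair $(0,0)\in H\times H$ and the pairs

$$\big((y_n,0),(\zeta y_n,0)\big),\qquad\big((y_n',\sigma_n),(\zeta y_n',-\beta_n)\big),\qquad n\ge0.$$

They form a monotone set. Indeed, since $\operatorname{Re}\zeta=1$, the complex coordinate contributes the squared distance in $\mathbb C$ to the monotonicity inequality. The real coordinate contributes zero unless one of the two pairs is primed and has index in $W$. In that case it contributes at least $-\delta^2$, while the squared distance is at least $\delta^2$.

Let $T$ be a maximal monotone extension and let $x=(1,0)$. By (2.1), the displayed pairs are the resolvent points and Yosida vectors of the two iterations. The last coordinates of $v$ and $v'$ are $0$ and $\delta\sum_{n\in W}h_n'\ge(1-k)\delta/5$. In particular $x\notin Z$. Since $d(x,Z)\le1$, the theorem follows. ∎

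The case $\inf_nq_n>0$ will follow from Theorem 8. Next we show that log-concavity cannot be omitted from Theorem 3. Here and in Section 5 we use the curve $\gamma(s)=(2/\pi)^{1/4}e^{-(\,\cdot\,-s)^2}$ in $L^2(\mathbb R)$. It satisfies

$$\langle\gamma(s),\gamma(t)\rangle=e^{-(s-t)^2/2},\qquad\|\dot\gamma\|=1,\qquad\|\ddot\gamma\|=\sqrt3. \tag{4.4}$$

Bauschke and Tung [2] used this curve to construct iterations which do not converge strongly.

**THEOREM 6.** *There is a nondecreasing sequence $r_n\to\infty$ with the following property. For arbitrarily small $\varepsilon>0$, there are a maximal monotone operator in $L^2(\mathbb R)$ and a point $x$ with $d(x,Z)\le1$ such that the limits of (1.2) for $\alpha_n\equiv\varepsilon$ and for $\alpha_n'\equiv0$ satisfy $\|v-v'\|\ge1/4$.*

*Proof.* Suppose that $r_0\le\dots\le r_m$ have been chosen, and let $\varepsilon\le\min\{k,1/30\}$. Put $r_n=r_m$ for $m<n<N$, where $N$ will be large. Let

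$$\tau=\sum_{n<N}r_n,\qquad\nu=\frac3{\varepsilon\tau},\qquad u(t)=\gamma(\nu\min\{t,\tau\}).$$

By (4.4), we have $\langle\gamma,\dot\gamma\rangle=0$, $\langle\gamma(s)-\gamma(t),\dot\gamma(s)-\dot\gamma(t)\rangle=0$, and $\langle\dot\gamma(s),\gamma(t)\rangle\ge0$ for $s\le t$. So $(0,0)$ and the pairs $(u(t),-\dot u(t))$, with right derivatives, form a monotone set. Let $T$ be a maximal monotone extension and let $x=u(0)$. Then $0$ and $u(\tau)$ belong to $Z$.

For either iteration, $0\le\rho\le r_m$ during the first $N$ steps, and

$$\frac d{dt}\|X-u\|^2\le-2\rho\langle a+\dot u,a\rangle\le\frac{r_m\nu^2}2.$$

Choose $N$ so large that $r_m\nu^2\tau/2\le\varepsilon^2$. Then

$$\|x_N'-u(\tau)\|\le\varepsilon,\qquad\|x_N-u((1-\varepsilon)\tau)\|\le\varepsilon.$$

Hence $\|v'-u(\tau)\|\le\varepsilon$ and, by (4.4), $\|x_N-u(\tau)\|\ge7/5-\varepsilon$. Also $\|x_N-Px_N\|\le\|x_N\|\le1$.

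Choose $r_N\ge r_m+1$ with $\|J_{r_N}x_N-Px_N\|\le\varepsilon$. Then $\|v-Px_N\|\le\|x_{N+1}-Px_N\|\le2\varepsilon$. Therefore

$$\|v-v'\|\ge2/5-4\varepsilon\ge1/4,$$

whatever the later steps are. We repeat this construction for a sequence of values of $\varepsilon$ tending to zero. ∎

## 5. APPLICATIONS TO CONVEX MINIMIZATION

Now let $T=\partial f$, where $f$ is proper, lower semicontinuous and convex and attains its minimum. Lemma 1(ii) excludes the behavior found in Theorem 6. For regular steps it can be refined as follows.

**THEOREM 7.** *Let $T=\partial f$ as above, let $\{r_n\}$ be regular, and let $(\alpha_n',r_n')$ be $\varepsilon$-close to $(\alpha_n,r_n)$. Then*

$$\max\{\|v-v'\|,|l-l'|\}\le C\sqrt b\;\omega(\varepsilon)\,d(x,Z).$$

*Proof.* As in Theorem 3, we may assume that $\varepsilon$ is small, $r_n'=r_n$ and $|\alpha_n-\alpha_n'|\le3\varepsilon$. Normalize $\min f=0$ and put

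$$E_n=\min_y\left\{f(y)+\frac{\|y-x_n\|^2}{2r_n}\right\}=f(y_n)+\frac{r_n}2\|a_n\|^2.$$

By (2.2), $\sum_nr_nE_n\le Cd^2$. Testing the minimum which defines $E_{n+1}$ at $y_n$, we get $E_n-E_{n+1}\ge(1-k^2)r_n\|a_n\|^2/2$. Hence $E_j\ge c\sum_{n\ge j}r_n\|a_n\|^2$, and so

$$\sum_{n=0}^\infty\frac{r_n^2\|a_n\|^2}{q_n}=\sum_{n=0}^\infty R_nr_n\|a_n\|^2\le Cd^2. \tag{5.1}$$

The same holds for $a_n'$. For $\alpha_n=0$, estimates of this kind go back to [3, 9].

Let $N=\lceil1/\varepsilon\rceil$. Nonexpansiveness gives

$$\|x_{n+1}-x_{n+1}'\|\le\|x_n-x_n'\|+3\varepsilon r_n\|a_n\|.$$

By (5.1) and the Cauchy–Schwarz inequality, $\|x_N-x_N'\|^2\le C\varepsilon^2Q_Nd^2$. By (5.1) and (2.4), we also have

$$\sum_{n\ge N}r_n^2(\|a_n\|^2+\|a_n'\|^2)\le Cq_Nd^2\le C\varepsilon Q_Nd^2.$$

Lemma 2, applied from index $N$ onward, gives $\Delta^2\le Cb\varepsilon^2Q_Nd^2$. ∎

**THEOREM 8.** *Let $\{r_n\}$ be regular, let $\alpha\in[0,k]$, and let $\varepsilon>0$ be sufficiently small in terms of $k$. For each of (4.1) and (4.2), there are a finite-dimensional space $H$, a maximum $f$ of finitely many affine functions on $H$ with $Z=\operatorname{argmin}f\ne\emptyset$, and a point $x\notin Z$ such that*

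$$\|v-v'\|\ge c\,\omega(\varepsilon)\,d(x,Z).$$

*Proof.* Consider (4.1). The two sequences will follow a curve whose length is of order $L^2$ and whose diameter is $O(L)$. The faster sequence gains a lead of order $\varepsilon L^2$ and converts it into a displacement perpendicular to the curve.

Put $K=2/(1-k)$. Two numbers $\eta\in(0,1/(4K)]$ and $\Lambda\ge1$ will be fixed in terms of $k$. The constants $c$ and $C$ in Steps 1–4 do not depend on them.

*Step 1. The scalar data.* Put

$$\phi_n=\frac1{R_n+Kr_n},\qquad p_n=r_n\phi_n=\frac1{1/q_n+K}.$$

Then $cq_n\le p_n\le1/K$. By (2.4) and the inequality $1/\phi_n-1/\phi_{n-1}\ge r_n$, we have

$$p_n\le p_j\le\left(1+\frac{n-j}K\right)p_n\quad(j\le n),\qquad\phi_n\le(1-p_n)\phi_{n-1}\quad(n\ge1). \tag{5.2}$$

Let $N$ be the largest integer with $\varepsilon\sum_{n\le N}p_n\le p_N$, and put $L=(\sum_{n\le N}p_n)^{1/2}$. Maximality gives $p_{N+1}\le2\varepsilon L^2$, so that $\sum_{n\le\lceil1/\varepsilon\rceil}p_n\le5L^2$. Thus

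$$\varepsilon L^2\le p_N,\qquad\varepsilon L\ge c\,\omega(\varepsilon). \tag{5.3}$$

In particular $L\to\infty$ as $\varepsilon\to0$. We may therefore take $L$ large in terms of $k$, $\eta$ and $\Lambda$.

With $p_{-1}=s_{-1}=\delta_{-1}=0$, define for $0\le n\le N$

$$g_n=p_n-\alpha p_{n-1},\qquad s_n=\sum_{j=0}^ng_j,\qquad\delta_n=\eta\varepsilon\min\{s_n,s_N-s_n\},$$

$$\beta_n=\frac{p_n\delta_n}{L^2},\qquad\sigma_n=\beta_n+(1-\alpha)\sum_{j<n}\beta_j.$$

By (5.2), $p_n/K\le g_n\le p_n$. Hence $L^2/K\le s_N\le L^2$ and

$$0\le\delta_n,\sigma_n\le\eta\varepsilon L^2\le\tfrac14\min_{0\le j\le N}g_j. \tag{5.4}$$

The sum $\sum_ng_n\min\{s_n,s_N-s_n\}$ is a Riemann sum of mesh at most $1$ for a $1$-Lipschitz function, so it is at least $s_N^2/4-s_N$. Therefore

$$\sigma_N\ge c\eta\varepsilon L^2. \tag{5.5}$$

For $0\le j\le n\le N$, we also have

$$g_j\le(1+n-j)p_n,\qquad s_n+\delta_n-s_{j-1}\le2(1+n-j)^2p_n. \tag{5.6}$$

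*Step 2. The curve.* Put $\theta=\Lambda/L\le1$. Define $\Gamma$ in $L^2(\mathbb R)\oplus L^2(\mathbb R)$ by $\Gamma(0)=0$ and

$$\dot\Gamma(s)=\big(\sqrt{1-\theta}\,\dot\gamma(s/L),\ \sqrt\theta\,\gamma(s/L)\big).$$

Then $\|\dot\Gamma\|=1$ and $\|\ddot\Gamma\|\le2/L$. Consequently

$$0\le1-\langle\dot\Gamma(s),\dot\Gamma(t)\rangle\le2(s-t)^2/L^2. \tag{5.7}$$

By (4.4),

$$\psi(u):=\langle\dot\Gamma(s),\Gamma(s+u)-\Gamma(s)\rangle=(1-\theta)ue^{-u^2/(2L^2)}+\theta\int_0^ue^{-w^2/(2L^2)}\,dw.$$

We have $|\psi(u)|\le|u|$ and $|\psi(u)-u|\le u^2/L$. Considering $u\le L$ and $u\ge L$ separately, we see that $\psi(u)\ge\Lambda/2$ for $u\ge\Lambda$. Moreover, for $0\le u\le L^2$,

$$\|\Gamma(s+u)-\Gamma(s)\|^2=2\int_0^u\psi\le2L^2+3\Lambda u\le5\Lambda L^2. \tag{5.8}$$

*Step 3. The points and the subgradients.* Adjoin a unit vector $e$ orthogonal to the space of the curve. Put $x_0=x_0'=0$ and, for $0\le n\le N$,

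$$y_n=\Gamma(s_n),\qquad y_n'=\Gamma(s_n+\delta_n)+\sigma_ne.$$

Define $x_{n+1}=\alpha x_n+(1-\alpha)y_n$, $w_n=y_n-x_n$ and $a_n=-w_n/r_n$, and define the primed quantities in the same way. With $z_j=\Gamma(s_j+\delta_j)-\Gamma(s_j)$, induction gives

$$w_n=\sum_{j=0}^n\alpha^{n-j}(\Gamma(s_j)-\Gamma(s_{j-1})),\qquad w_n'=w_n+\sum_{j=0}^n\alpha^{n-j}(z_j-z_{j-1})+\beta_ne.$$

Since $\sum_{j\le n}\alpha^{n-j}g_j=p_n$, (5.6) yields

$$\|w_n-p_n\dot\Gamma(s_n)\|\le Cp_n^2/L.$$

By (5.3) and (5.4), we have $\varepsilon\le p_n/L$, $\beta_n\le p_n^2/L$ and

$$\|z_j-z_{j-1}\|\le|\delta_j-\delta_{j-1}|+2\varepsilon Lg_j\le3g_jp_n/L.$$

We call $s_n$ the position of $y_n$, and $s_n+\delta_n$ the position of $y_n'$. The last estimates show that, for either point, its position $s$ and its vector $a$ satisfy

$$\|a+\phi_n\dot\Gamma(s)\|\le C\phi_np_n/L. \tag{5.9}$$

Next we compare the two points of index $n$. For $0\le j\le n$ and $i\in\{j-1,j\}$, it follows from (5.4), (5.6) and (5.7) that

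$$|\langle z_i,z_n\rangle-\delta_i\delta_n|\le8\eta\varepsilon(1+n-j)^4p_n^2\delta_n.$$

Also $|\delta_j-\delta_{j-1}|\le\eta\varepsilon(1+n-j)p_n$ and $\beta_n\sigma_n\le\eta\varepsilon p_n\delta_n$. For large $L$, we have $\langle w_n,z_n\rangle\ge p_n\delta_n/2$. Hence

$$\begin{aligned}r_n'\langle a_n'-a_n,y_n'-y_n\rangle&=\varepsilon\langle w_n,z_n\rangle-\sum_{j=0}^n\alpha^{n-j}\langle z_j-z_{j-1},z_n\rangle-\beta_n\sigma_n\\&\ge(1/2-C\eta)\,\varepsilon p_n\delta_n.\end{aligned} \tag{5.10}$$

We fix $\eta$ so that the right side is nonnegative.

*Step 4. The function values.* Put $\mu_n=(s_n+s_{n+1})/2$ for $0\le n<N$, $\mu_{-1}=-\infty$ and $\mu_N=\infty$. Let $F$ be the continuous function with $F(s_N)=0$ and slope $-\phi_n$ on $(\mu_{n-1},\mu_n)$. Assign the value $F(s_n)$ to $y_n$ and the value $F(s_n)+\langle a_n,z_n\rangle$ to $y_n'$.

By (5.9), the value of a point of index $n$ and position $s$ differs from $F(s)$ by at most $C\phi_np_n^2/L$. If $n<N$, then $F(s)\ge\phi_ng_{n+1}/4\ge c\phi_np_n$. Thus, for large $L$, all values are nonnegative. The values of $y_N$ and $y_N'$ are zero.

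Take two of the points. Let $y$ have index $n$, position $s$, vector $a$ and value $\xi$. Let $y^*$ have index $m$, position $s+u$ and value $\xi^*$. We claim that

$$D:=\xi^*-\xi-\langle a,y^*-y\rangle\ge0. \tag{5.11}$$

For $m=n$, this follows from the choice of the values, $a_n\perp e$ and (5.10). For $m\ne n$, (5.2) and (5.4) give $|u|\ge c\max\{p_m,p_n\}$ and $\|y^*-y\|\le C|u|$. By (5.9),

$$D\ge F(s+u)-F(s)+\phi_n\psi(u)-\frac CL\big(\phi_np_n\|y^*-y\|+\phi_np_n^2+\phi_mp_m^2\big). \tag{5.12}$$

Suppose first that $m<n$. Then $u<0$ and $\psi(u)\ge u$, so that

$$F(s+u)-F(s)+\phi_n\psi(u)\ge\int_{s+u}^s(-\dot F-\phi_n).$$

The integrand is nonnegative. By (5.2) and (5.4), it is at least $p_n\phi_n$ on $(s+u,\mu_{n-1})$, an interval of length at least $|u|/4$. It is also at least $p_{m+1}\phi_m$ on $(s+u,\mu_m)$, an interval of length at least $g_{m+1}/4$. So the integral is at least $c(\phi_np_n|u|+\phi_mp_m^2)$. By (5.12), $D\ge0$ for large $L$.

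Suppose next that $m>n$. If $j>n$, $w\in(\mu_{j-1},\mu_j)$ and $w\le s_N$, then $w-s\le2\sum_{n<i\le j}p_i$. Hence (5.2) gives

$$-\dot F(w)\le\phi_ne^{-(w-s)/2}\qquad\text{for almost every }w\in[\mu_n,s_N].$$

Moreover $\mu_n-s\le\min\{1,u/2\}$. In particular $F(s)-F(s+u)\le3\phi_n$. If $u\ge\Lambda$, then (5.8) and (5.12) yield

$$D\ge\phi_n\big(\Lambda/2-3-C\sqrt\Lambda\big).$$

We fix $\Lambda$ so that this is positive. If $u\le\Lambda$, then

$$F(s+u)-F(s)+\phi_nu\ge\tfrac12\phi_nu(1-e^{-u/4})\ge c\phi_nu^2/\Lambda.$$

So (5.12) gives $D\ge\phi_nu^2(c/\Lambda-C/L)\ge0$ for large $L$. This proves (5.11).

*Step 5. The function.* Let $H$ be the span of the $2N+2$ points. Let $f$ be the maximum of $0$ and the $2N+2$ affine functions $\xi+\langle a,\cdot-y\rangle$. By (5.11), $f(y)=\xi$ and $a\in\partial f(y)$ at each point. Hence $y_n=J_{r_n}x_n$ and $y_n'=J_{r_n'}x_n'$ for $n\le N$, and both $y_N$ and $y_N'$ minimize $f$.

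The set $\partial f(y_N)$ contains the segment $[0,a_N]$, and $0\le\alpha^{n-N}r_N/r_n\le1$ for $n\ge N$. By induction, $J_{r_n}x_n=y_N$ and $x_n=y_N+\alpha^{n-N}r_Na_N$ for all $n\ge N$. Thus $v=y_N$, and likewise $v'=y_N'=y_N+\sigma_Ne$. Since $v\ne v'$, the starting point $x=0$ is not in $Z$. By (5.5) and (5.8),

$$\frac{\|v-v'\|}{d(x,Z)}\ge\frac{c\eta\varepsilon L^2}{\sqrt{5\Lambda}\,L}.$$

In view of (5.3), the proof is complete. ∎

If $\inf_nq_n>0$, then $\omega(\varepsilon)\ge(\varepsilon\inf_nq_n)^{1/2}$. So Theorems 5 and 8 together show that the order $\sqrt\varepsilon$ in Theorem 3 is exact for every regular sequence. We close with two consequences of the case $r_n\equiv1$.

**COROLLARY 9.** (i) *For a nonexpansive mapping $U\colon H\to H$ with fixed point set $Z\ne\emptyset$, let $v(\beta)$ be the weak limit of $x_{n+1}=\beta x_n+(1-\beta)Ux_n$, $x_0=x$. For each $\beta\in(0,1)$, the supremum of*

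$$\|v(\beta-\varepsilon)-v(\beta)\|/d(x,Z)$$

*over all $H$, $U$ and $x\notin Z$ has exact order $\sqrt\varepsilon$ as $\varepsilon\downarrow0$. The order is the same if $H=\mathbb R^3$ is fixed.*

(ii) *For a convex function $g$ on $H$ with $1$-Lipschitz gradient and set of minimizers $Z\ne\emptyset$, let $v(\lambda)$ be the weak limit of $x_{n+1}=x_n-\lambda\nabla g(x_n)$, $x_0=x$. For each $\lambda\in(0,2)$, the supremum of*

$$\|v(\lambda+\varepsilon)-v(\lambda)\|/d(x,Z)$$

*over all $H$, $g$ and $x\notin Z$ has exact order $\varepsilon\sqrt{\log(1/\varepsilon)}$ as $\varepsilon\downarrow0$.*

*Proof.* (i) The mapping $(I+U)/2$ is the resolvent $J_1$ of a maximal monotone operator with set of zeros $Z$; see [1]. The iteration is then (1.2) with $\alpha_n=2\beta-1$, and Theorem 3 gives the upper bound. For the lower bound, apply Theorem 5 to (4.2) with $\alpha=\beta$, and take $U=J_1$.

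(ii) By Moreau [13] (see also [1]), $I-\nabla g$ is the resolvent $J_1$ of a subdifferential. So Theorem 7, with $\alpha_n=1-\lambda$, gives the upper bound. For the lower bound, apply Theorem 8 to (4.2) with $\alpha=1-\lambda/2$ and with $\varepsilon/2$ in place of $\varepsilon$. Let $g$ be half the Moreau envelope of the resulting $f$. Then $g$ has the same minimizers as $f$, and $\nabla g=(I-J_1)/2$. Hence the gradient iterations with steps $\lambda$ and $\lambda+\varepsilon$ are the two sequences of Theorem 8. ∎
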